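\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[title]{appendix}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathfrak e}
\newcommand{\Rem}{\operatorname{Rem}}
\newcommand{\F}{\mathrm F}

\title{Goodness-of-fit Test for Block Structures of Arbitrary Shape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A block model for a data matrix can be tested by standardizing the entries within each block and comparing the largest singular value of the result with the Tracy--Widom law. For a rectangular matrix with sides of order $m$, this test has been justified for a fixed number of blocks on a grid, and for fewer than $m^{1/42}$ large biclusters. We prove that, with an explicit centering, it is valid for every partition of the entries into at most $m^{2-\delta}$ blocks, whatever their shapes and sizes. We assume that the entries are exchangeable within blocks, that few entries lie in constant blocks, and that the standardized residuals are at most $m^{1/6-\delta}$. For blocks of polynomial size, we also give a necessary and sufficient condition for the classical centering to be correct. It holds for all partitions with $o(m^{4/3})$ blocks, and this order cannot be improved. These results follow from a Tracy--Widom limit theorem for a deterministic array whose entries are randomly permuted within arbitrary blocks.
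\end{abstract}

\section{Introduction}

Block models summarize a relational data matrix $A\in\mathbb R^{n\times p}$ by dividing its entries into homogeneous groups \cite{Har}. In the latent block model (LBM) \cite{GN}, the groups are the cells of a grid formed by row clusters and column clusters. A grid can be wasteful, since a distinction between rows that matters for a few columns must be made for all columns. Mondrian processes \cite{RT}, rectangular tilings \cite{Nak} and bicluster models therefore allow irregular blocks.

Watanabe and Suzuki \cite{WS1} introduced a goodness-of-fit test for the LBM. They standardize each block by its sample mean and standard deviation, and show that the largest singular value of the resulting matrix has a Tracy--Widom ($TW_1$) limit when $n,p\asymp m\to\infty$. Their theorem has four restrictions, which they raise as topics for further work. (1) The blocks form a grid. (2) Their number is fixed. (3) Each has sides of order $m$. (4) The noise is sub-exponential. Their later paper \cite{WS2} treats disjoint biclusters, provided that there are $O(m^{1/42-\delta})$ of them and that their sides are at least of order $m^{8/21}$.

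Both proofs show that estimating the block parameters hardly moves the largest singular value. For large models this is false: we give correctly specified models that the test rejects with probability tending to one. The question is then whether the residual matrix has a universal edge of its own.

We show that it does (Theorems \ref{th:perm} and \ref{th:real}). (1) The blocks can be arbitrary sets of entries. (2) There can be $m^{2-\delta}$ of them for any $\delta>0$; the exponent 2 is optimal, since there are only $np$ entries. (3) No lower bound on the block sizes is needed. (4) Bounded moments of some order above twelve suffice, and a variant of the test needs no moments. The geometry of the partition enters only through a centering constant, which is the value of a semidefinite program. Theorem \ref{th:iff} determines when the original centering can be kept.

Section \ref{sec:set} states the model and Section \ref{sec:rel} reviews earlier work. Section \ref{sec:main} contains the main results and Section \ref{sec:ex} gives examples. Sections \ref{sec:dis} and \ref{sec:con} discuss limitations and conclude. The random matrix estimates are proved in the appendices.

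\section{Problem setting and statistical model for general block structures}\label{sec:set}

Let $\mathcal I_1,\dots,\mathcal I_K$ be a partition of $\{1,\dots,n\}\times\{1,\dots,p\}$ into \emph{blocks}, which may depend on $m$. Thus $K$ is the total number of blocks. Let $N_k=\#\mathcal I_k$, and let $J_k\in\{0,1\}^{n\times p}$ be the indicator matrix of $\mathcal I_k$. We test
\[
\text{(N): the law of $A$ is invariant under all permutations of the entries that preserve every block.}
\]
This holds if the entries are independent and are identically distributed within each block. As in \cite{WS1}, the case is called \emph{realizable} if (N) holds and \emph{unrealizable} otherwise.

For $(i,j)\in\mathcal I_k$, define
\begin{equation}\label{eq:Z}
\hat Z_{ij}=\frac{A_{ij}-\hat B_k}{\hat S_k},\qquad
\hat B_k=\frac1{N_k}\sum_{\mathcal I_k}A_{ij},\qquad
\hat S_k^2=\frac1{N_k-1}\sum_{\mathcal I_k}(A_{ij}-\hat B_k)^2 .
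\end{equation}
On a block where $A$ is constant, including any singleton, set $\hat Z_{ij}=0$. Let $K'$ be the number of entries in such blocks.

\paragraph{Assumptions.} Fix $\delta\in(0,1/10]$.
\begin{enumerate}
\item[(i)] $n,p\asymp m$.
\item[(ii)] $K+K'\le m^{2-\delta}$ with probability tending to one.
\item[(iii)] $\max_{i,j}|\hat Z_{ij}|\le m^{1/6-\delta}$ with probability tending to one.
\item[(iv)] The tested partition is deterministic, or equals a deterministic partition with probability tending to one. The second case is the consistency assumption of \cite{WS1,WS2}.
\end{enumerate}

The quantities in (ii) and (iii) are observable. For a sufficient condition, let $K\le m^{2-c}$, and let the entries be independent and identically distributed within blocks, with positive variances and uniformly bounded standardized moments of some order $q>12$. The sample variance of a block is a U-statistic with a nonnegative kernel, so it falls below half of its mean with probability $O(e^{-c'N_k})$. Hence $\E K'=O(K)$. Also, the residuals in blocks with $N_k>m^{1/4}$ are uniformly $O_p(m^{2/q})$, while in the other blocks $|\hat Z_{ij}|\le\sqrt{N_k}\le m^{1/8}$. So (ii) and (iii) hold for small $\delta$.

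\section{Relation to existing works}\label{sec:rel}

\paragraph{Tests for block models.}
Residual spectral tests for symmetric networks are due to Bickel and Sarkar \cite{BS} and Lei \cite{Lei}. Lei allows $O(n^{1/6-\delta})$ communities. Hu, Chen and Zhu \cite{HCZ} recently reached $o(n^{1/6})$ communities, that is, $o(n^{1/3})$ blocks. The entrywise test of \cite{Hu} allows a nearly linear number of communities, but uses a different statistic. All of these concern grids. The closest work on irregular blocks is \cite{WS2}. For a fixed partition, (N) can also be tested exactly by recomputing a statistic over permutations. Theorem \ref{th:perm} identifies the limit of this permutation distribution for the largest singular value.

\paragraph{Random matrices with dependent entries.}
When the blocks are the columns, $\hat Z$ gives the sample correlation matrix, whose Tracy--Widom limit is known \cite{BPZ,PY}. More general dependence within sample vectors is treated in \cite{CL}. The theorems for correlated matrices in \cite{AC,AEKS} impose decay conditions on the correlations, and the universality theorem of \cite{AEKS} also needs a covariance that is bounded below. Our covariance is singular, and a block can be scattered over the whole matrix. The bounds of \cite{BBvH} apply to arbitrary Gaussian covariances, but do not resolve the Tracy--Widom scale.

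\paragraph{Ideas used in the proofs.}
Our centering is Lehner's formula for the edge of a free model \cite{Leh}. We analyze it through a Perron eigenvector, as in \cite{AEK}. The Gaussian step follows resolvents along characteristics \cite{HL}, using a Brownian motion with the covariance of the model itself, as is done for band matrices \cite{YY}. It uses the principle that suitably centered observables fluctuate less \cite{CES,CEH}. Two theorems on Dyson Brownian motion \cite{HL,LY} are quoted in Appendix \ref{ap:G}. The passage to permutations is a Green function comparison \cite{EYY}; a related comparison for exchangeable variables appears in \cite{Cha}.

\section{Test statistic for a general block structure}\label{sec:main}

Write $\|\cdot\|$ for the operator norm. For a centered random $n\times p$ matrix $X$, let $\ee(X)$ be the infimum of all $z$ for which there are positive definite $M_1,M_2$ with
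\begin{equation}\label{eq:sdp}
M_1^{-1}+\E XM_2X^\top\preceq zI_n,\qquad M_2^{-1}+\E X^\top M_1X\preceq zI_p .
\end{equation}
By Schur complements, this is a semidefinite program. For uncorrelated entries of unit variance, $\ee(X)=\sqrt n+\sqrt p$. Let $\hat\ee$ be its value when $X$ is obtained by randomly permuting the observed $\hat Z$ within blocks. In that case
\[
\E XM_2X^\top=\sum_{k\text{ nonconstant}}\Big(\sum_{(i,j)\in\mathcal I_k}(M_2)_{jj}\,\mathbf e_i\mathbf e_i^\top-\frac{J_kM_2J_k^\top}{N_k}\Big),
\]
where $\mathbf e_i$ is the $i$th coordinate vector, and similarly for $\E X^\top M_1X$. The test statistic is
\begin{equation}
T=\frac{\|\hat Z\|^2-\hat\ee^2}{b},\qquad b=(\sqrt n+\sqrt p)\Big(\frac1{\sqrt n}+\frac1{\sqrt p}\Big)^{1/3}.
\end{equation}
We reject (N) at level $\alpha$ when $T$ exceeds the upper $\alpha$ quantile of $TW_1$.

\begin{theorem}[Permuted arrays]\label{th:perm}
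Assume (i). Let $x\in\mathbb R^{n\times p}$ be a deterministic array that sums to zero on every block of an arbitrary partition. Suppose that
\[
\sum_{\mathcal I_k}x_{ij}^2\le(1+2m^{-\delta})(N_k-1)\ \text{ for all }k,\qquad
\|x\|_\F^2\ge np-m^{2-\delta},\qquad \max|x_{ij}|\le m^{1/6-\delta}.
\]
Let $X$ be obtained from $x$ by independent uniform permutations within the blocks. Then
\[
(\|X\|^2-\ee(X)^2)/b\rightsquigarrow TW_1 .
\]
The distribution functions converge uniformly over all such arrays and partitions.
\end{theorem}

\begin{proof}
On a block with $N_k\ge2$, the covariance of $X$ is the projection orthogonal to the constants, multiplied by $\sum_{\mathcal I_k}x_{ij}^2/(N_k-1)$. Divide $x$ by $(1+2m^{-\delta})^{1/2}$, which changes the statistic by a factor $1+o(1)$. The covariance $\Sigma$ of $X$ then satisfies $\Sigma\preceq I$ and $\Tr(I-\Sigma)=O(m^{2-\delta})$.

In the notation of Appendix \ref{ap:M}, $\|X\|=\sqrt N\lambda_1(H(X))$ and $\ee(X)=\sqrt Ne$. Lemmas \ref{lm:G} and \ref{lm:comp} give $(\beta N)^{2/3}(\lambda_1(H(X))-e)\rightsquigarrow TW_1$. Since $e=z_0+o(1)$ and $2Nz_0(\beta N)^{-2/3}=b$, the limit follows. It holds along every sequence of arrays and partitions, and $TW_1$ is continuous, so it is uniform.
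\end{proof}

\begin{theorem}[Realizable case]\label{th:real}
Under (N) and (i)--(iv), $T\rightsquigarrow TW_1$.
\end{theorem}

\begin{proof}
By (iv), we may take the partition to be deterministic. Condition on the multiset of entries of each block. By (N), $\hat Z$ is then a fixed array permuted uniformly within blocks. Its sum of squares on block $k$ is $N_k-1$ or $0$, and $\|\hat Z\|_\F^2\ge np-K-K'$. By (ii) and (iii), Theorem \ref{th:perm} applies with probability tending to one.
\end{proof}

We next consider the statistic of \cite{WS1,WS2}. Let $\check Z$ be defined as in \eqref{eq:Z} with divisor $N_k$ in place of $N_k-1$, and put
\[
\check T=\frac{\|\check Z\|^2-(\sqrt n+\sqrt p)^2}{b},\qquad
\mathcal D=\Big\|\operatorname{off}\sum_k\frac{J_kJ_k^\top}{N_k-1}\Big\|_\F^2+\Big\|\operatorname{off}\sum_k\frac{J_k^\top J_k}{N_k-1}\Big\|_\F^2 ,
\]
where $\operatorname{off}$ deletes the diagonal. The number $\mathcal D$ is large when many small blocks join the same pairs of rows or columns.

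\begin{theorem}[Realizable case, classical centering]\label{th:iff}
Assume (N), (i)--(iv), $\min_kN_k\ge m^\delta$ and $\Pr(K'=0)\to1$. Then $\check T-\theta\rightsquigarrow TW_1$ for a deterministic $\theta\asymp\mathcal D/m^{7/3}$. In particular,
\[
\check T\rightsquigarrow TW_1\quad\text{if and only if}\quad\mathcal D=o(m^{7/3}).
\]
This condition holds whenever $K=o(m^{4/3})$.
\end{theorem}

\begin{proof}
The preceding proof applies to $\check Z$, after a slight decrease of $\delta$. On $\{K'=0\}$, the conditional covariance of $\check Z$ is deterministic and has unit diagonal. Two distinct entries of block $k$ have covariance $-1/(N_k-1)$. So the permuted array $X$ satisfies
\[
\mathcal D=\|\E XX^\top-pI\|_\F^2+\|\E X^\top X-nI\|_\F^2 .
\]
Appendix \ref{ap:shift} shows that $\theta=(\ee(X)^2-(\sqrt n+\sqrt p)^2)/b\asymp\mathcal D/m^{7/3}$.

The matrix $\sum_kJ_kJ_k^\top/(N_k-1)$ is positive semidefinite, with trace at most $2K$ and row sums at most $2p$. Its squared Frobenius norm is therefore at most $4pK$. The same argument for columns gives $\mathcal D\le4(n+p)K$.
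\end{proof}

\begin{theorem}[Unrealizable case]\label{th:power}
Assume (i) and fix the tested partition. Let the $A_{ij}$ be independent, with means $P_{ij}$, uniformly bounded fourth moments, and variances bounded below. Let $\bar B_k$ and $\bar S_k^2$ be the averages of $P_{ij}$ and $\E(A_{ij}-\bar B_k)^2$ over $\mathcal I_k$, and put $\bar Z_{ij}=(P_{ij}-\bar B_k)/\bar S_k$. If $\|\bar Z\|^2/(m+K)\to\infty$, then with probability tending to one
\[
c\,\|\bar Z\|^2m^{-1/3}\le T\le Cm^{5/3},
\]
and the power tends to one.
\end{theorem}

\begin{proof}
Let $Y_{ij}=(A_{ij}-\bar B_k)/\bar S_k$, and let $Y_k$ be its restriction to block $k$. Centering $Y_k$ changes it by a vector of expected squared length $O(1)$. Also, $\|Y_k\|_\F^2$ has mean $N_k$ and variance $O(N_k)$, so $\E(\|Y_k\|_\F-\sqrt{N_k})^2=O(1)$. The block $\hat Z_k$ is the centered $Y_k$, rescaled to length $\sqrt{N_k-1}$ unless it vanishes. Hence $\|\hat Z-Y\|_\F=O_p(\sqrt K)$.

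For the leading unit singular vectors $v,v'$ of $\bar Z$, the variable $v^\top Yv'$ has mean $\|\bar Z\|$ and variance $O(1)$. Thus $\|\hat Z\|\ge\|\bar Z\|-O_p(\sqrt K)$. Finally, $\|\hat Z\|^2\le np$, and $\hat\ee\le\sqrt n+\sqrt p$ by taking $M_1=I/\sqrt n$ and $M_2=I/\sqrt p$.
\end{proof}

\section{Examples}\label{sec:ex}

\paragraph{Irregular blocks.} Theorem \ref{th:real} covers Mondrian partitions, rectangular tilings, and disjoint biclusters on any background. Theorem \ref{th:iff} contains the null limit theorems of \cite{WS1,WS2}. Taking the columns as blocks, Theorem \ref{th:perm} gives the limit of the permutation distribution used in parallel analysis \cite{BE}.

\paragraph{Failure of the classical centering.} Divide the rows into $r\le m^{1-2\delta}$ equal groups, and cut every column accordingly. Then $K=rp$ and $\mathcal D=np^2/(n/r-1)\ge pK$. So the order $m^{4/3}$ in Theorem \ref{th:iff} is sharp. If $K/m^{4/3}\to\infty$, the test based on $\check T$ rejects with probability tending to one, even for i.i.d.\ Gaussian entries. The test based on $T$ keeps its level.

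\paragraph{Heavy tails and sparsity.} A deterministic refinement of a realizable partition is realizable. Cutting all blocks into pieces of at most $m^{1/4}$ entries requires only $O(m^{7/4})$ additional blocks, and makes (iii) automatic. The resulting test is valid for all continuous block distributions, including the Cauchy distribution. Bernoulli blocks of size at least $m^{1/3}$ with success probabilities in $[m^{-1/3+c},1/2]$ satisfy (ii) and (iii) for small $\delta$, by Chernoff's inequality.

\section{Discussion}\label{sec:dis}

Like \cite{WS1,WS2}, we do not give an algorithm that finds the partition. Some restriction such as (iv) is necessary, since arbitrary shapes would allow the entries to be grouped by their observed values. The test can, however, be inverted without any consistent algorithm. Suppose that a family of partitions contains a realizable one with $K$ blocks that satisfies (i)--(iii). Let $\hat K$ be the least number of blocks among the accepted members. Theorem \ref{th:real} gives $\Pr(\hat K\le K)\ge1-\alpha-o(1)$. Computing $\hat K$ may require an exhaustive search.

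We do not treat $K\asymp m^2$, and we give no finite-sample bounds or simulations. The exponent $1/6$ in (iii) is the point at which the fourth-cumulant correction for sparse matrices \cite{HLS} reaches the Tracy--Widom scale. We therefore expect it to be sharp for this centering, but we do not prove this. The sufficient moment condition in Section \ref{sec:set} is probably not optimal.

\section{Conclusion}\label{sec:con}

The Tracy--Widom limit for block-standardized residuals holds for blocks of any shape and size, and for almost as many blocks as entries. The partition affects only the centering. For blocks of polynomial size, the classical centering is correct exactly when $\mathcal D=o(m^{7/3})$.

\begin{appendices}

\section{Proof of the properties of the centering constant}\label{ap:M}

Put $N=n+p$, $u=N^{-1/3}$, $\eps=N^{-\delta}$ and $\Lambda=\log N$. For $N\times N$ matrices, write $\av B=\Tr B/N$ and $|B|=\av{B^\top B}^{1/2}$. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. Let $E_1,E_2$ be the projections onto the first $n$ and the last $p$ coordinates, and let $\alpha_a=\av{E_a}$. ``Block diagonal'' refers to this splitting. Set
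\[
z_0=\sqrt{\alpha_1}+\sqrt{\alpha_2},\quad \gamma=\alpha_1^{-1/2}+\alpha_2^{-1/2},\quad\beta=\sqrt{8/\gamma},\quad M_0=\sum_a\alpha_a^{-1/2}E_a ,
\]
\[
H=H(X)=\frac1{\sqrt N}\begin{pmatrix}0&X\\X^\top&0\end{pmatrix},\qquad S[B]=\E HBH .
\]

In Appendices \ref{ap:M}--\ref{ap:G}, $X$ is centered Gaussian with covariance $\Sigma$, and $V$ is a deterministic symmetric matrix. We assume that the pair $(\Sigma,V)$ is \emph{admissible}:
\[
0\preceq\Sigma\preceq I,\qquad \Tr(I-\Sigma)\lesssim\eps N^2,\qquad\|V\|\lesssim\eps .
\]
Let $S_0$ and $S_1=S_0-S$ be the maps for the covariances $I$ and $I-\Sigma$. All three maps are self-adjoint and preserve positivity, and
\begin{equation}\label{eq:S0}
S_0[B]=\av{E_2B}E_1+\av{E_1B}E_2+N^{-1}(E_1B^\top E_2+E_2B^\top E_1).
\end{equation}
For symmetric $B$ and an orthonormal basis $(F_l)$ of the symmetric matrices,
\begin{equation}\label{eq:S1}
\|S[B]\|+\|S_1[B]\|\lesssim|B|,\qquad\av{S_1[I]}\lesssim\eps,\qquad\sum_l|S_1[F_l]|^2\lesssim\eps .
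\end{equation}
The first bound follows by comparing with $S_0$ on the positive and negative parts of $B$. The last holds because the coefficients of $S_1$ are a rearrangement of those of a covariance, so that their sum of squares is $4\|I-\Sigma\|_\F^2/N^2$.

Since $\Sigma\preceq I$, the mean of any nonnegative quadratic form in $H$ is at most its mean for $\Sigma=I$. We call this \emph{domination}. In particular, $\operatorname{Var}\av{HB}\le2|B|^2/N^2$.

Define $e=e(\Sigma,V)=\inf_{M\succ0}\lambda_1(V+M^{-1}+S[M])$. If $V=0$, convexity and conjugation by $E_1-E_2$ allow us to restrict to block diagonal $M$, so $\ee(X)=\sqrt Ne$. For $M\succ0$ and $t\in[0,1]$, let
\[
L_t[B]=M^{-1}BM^{-1}-tS[B],\qquad\rho=\max_{B=B^\top}\frac{\av{BS[B]}}{\av{(M^{-1}B)^2}},\qquad\tau_t=1-t\rho .
\]
Here $\rho$ is the top eigenvalue of the positivity-preserving map $\mathcal F[B]=M^{1/2}S[M^{1/2}BM^{1/2}]M^{1/2}$. By the Perron--Frobenius theorem, it is the spectral radius, and there is a maximizer $\Omega\succeq0$ with $\av{(M^{-1}\Omega)^2}=1$. Put $U=M^{-1}\Omega M^{-1}$ and $\Gamma=UMU$, so that $L_t[\Omega]=\tau_tU$. For $M+D\succ0$,
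\begin{equation}\label{eq:rem}
(M+D)^{-1}+tS[M+D]=M^{-1}+tS[M]-L_t[D]+\Rem(D),
\end{equation}
where $\Rem(D)=M^{-1}D(M+D)^{-1}DM^{-1}\succeq0$.

\begin{lemma}\label{lm:M}
We have $e=z_0+O(\eps)$. There is a constant $\kappa_*>0$ such that, for $0<\kappa\le\kappa_*$, the equation
\begin{equation}\label{eq:dyson}
V+M^{-1}+S[M]=zI,\qquad z=e+\kappa,
\end{equation}
has a unique solution $M=M(\kappa)\succ0$ with $\rho<1$. There is no such solution for $\kappa\le0$. With $\eps'=\sqrt\kappa+\sqrt\eps$,
\begin{gather}
\|M\|+\|M^{-1}\|+\|\Omega\|\lesssim1,\qquad |M-M_0|+|\Omega-M_0^2/\sqrt2|\lesssim\eps',\label{eq:Mb}\\
L_t^{-1}[Q]=\av{\Omega Q}\Omega/\tau_t+R_t[Q],\qquad |R_t[Q]|\lesssim|Q|,\quad\|R_t[Q]\|\lesssim\|Q\|,\label{eq:Linv}\\
1-\rho=\tfrac4\beta\sqrt\kappa\,(1+O(\eps')),\qquad\av{M(\kappa)}=\av{M(0+)}-\beta\sqrt\kappa\,(1+O(\eps')).\label{eq:sqrt}
\end{gather}
Moreover, $\|dM/d\kappa\|\lesssim\kappa^{-1/2}$.
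\end{lemma}

\begin{proof}
At $z=z_0+2\kappa_*$, iterate $M\mapsto(z-V-S[M])^{-1}$ from $0$. The iterates increase and stay below $(1-c\kappa_*)M_0$. Their limit solves \eqref{eq:dyson}, and $\rho\le(1-c\kappa_*)^2+O(\sqrt\eps)<1$ by \eqref{eq:S0} and \eqref{eq:S1}. Continue this solution to smaller $z$ by the implicit function theorem, as long as $\rho<1$.

Let $\mu_a=\av{E_aM}$, and suppose $\|M\|\le3\|M_0\|$. Pair \eqref{eq:dyson} with $E_a/\alpha_a$, use Jensen's inequality $\av{E_aM^{-1}}\ge\alpha_a^2/\mu_a$, and sum over $a$. This gives
\[
\sum_a(\mu_a-\sqrt{\alpha_a})^2/\mu_a\le2(z-z_0)+O(\eps).
\]
Hence $z\ge z_0-O(\eps)$ and, in operator norm,
\[
M^{-1}=M_0^{-1}+S_1[M]+O\big(\sqrt{|z-z_0|+\eps}\big).
\]
Since $S_1[M]\succeq0$, we get $\|M\|\le2\|M_0\|$ for small $\kappa_*$. So this bound persists along the continuation. Also, $|M-M_0|\lesssim\sqrt{|z-z_0|+\eps}$ by \eqref{eq:S1}.

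It follows that $\mathcal F$ is within the same distance of the rank-two map $B\mapsto\sum_{a\ne a'}\av{E_aM_0B}E_{a'}M_0$. That map has nonzero eigenvalues $\pm1$ and top eigenvector $M_0/\sqrt2$. Thus $\rho$ is simple and close to $1$, all other eigenvalues of $\mathcal F$ are at most $1/2$, and we obtain the estimates on $\Omega$ and $R_t$ in the norm $|\cdot|$. The operator norm bounds follow from \eqref{eq:S1} and the identity $B=M(L_t[B]+tS[B])M$.

Differentiation gives $dM/dz=-L_1^{-1}[I]$ and $d\rho=2\rho\av{\Gamma\,dM}$. Therefore
\[
\tau_1\,d\tau_1/dz=2\av{\Gamma\Omega}\av\Omega+O(\tau_1)=\gamma+O\big(\sqrt{|z-z_0|+\eps}\big).
\]
The continuation thus ends at a point $z_+$ where $\tau_1\to0$, and $M$ converges there. Clearly $e\le z_+$. Conversely, $L_1[\Omega]=0$ at $z_+$, so pairing \eqref{eq:rem} with $\Omega$ gives $e\ge z_+$. The trial matrix $M_0$ gives $e\le z_0+O(\eps)$. Integration now yields \eqref{eq:sqrt}.

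If $M$ and $M+D$ are solutions with $\rho<1$, then $D=L_1^{-1}[\Rem(D)]\succeq0$ by the Neumann series. By symmetry, $D=0$. Any solution with $\rho<1$ can be continued to smaller $z$, so it has $z>e$.
\end{proof}

Note that $\av{\Gamma\Omega}\asymp1$. At time $t$, define the bounded matrix $\Theta$ and the \emph{centered part} $Q^\circ$ of a symmetric matrix $Q$ by
\[
\Theta=\Omega+\tau_tR_t[\Gamma]/\av{\Gamma\Omega},\qquad Q^\circ=Q-\av{\Theta Q}U .
\]
Then $Q^\circ=L_t[B(Q,t)]$, where $B(Q,t)=R_t[Q]-\av{\Gamma R_t[Q]}\Omega/\av{\Gamma\Omega}$ satisfies
\begin{equation}\label{eq:B}
|B(Q,t)|\lesssim|Q|,\qquad\av{\Gamma B(Q,t)}=0 .
\end{equation}

Let $\mathcal Q_0$ consist of $I,E_1,E_2$ and the normalized nonzero matrices $S_1[F_l]/|S_1[F_l]|$. For symmetric $D$, put $x(D)=\max_{Q\in\mathcal Q_0}|\av{Q^\circ D}|$. Since $\av{Q(D-\av{UD}\Theta)}=\av{Q^\circ D}$, Parseval's identity, \eqref{eq:S0} and \eqref{eq:S1} give
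\begin{gather}
|S_1[D]-\av{UD}S_1[\Theta]|\lesssim\sqrt\eps\,x(D),\label{eq:dec1}\\
\big|S[D]-\av{UD}S[\Theta]-\av{E_2^\circ D}E_1-\av{E_1^\circ D}E_2\big|\lesssim\sqrt\eps\,x(D)+|D|/N .\label{eq:dec}
\end{gather}
These two bounds take the place of a decay assumption on the correlations.

\section{Proof of the local law near the edge}\label{ap:L}

An event holds \emph{with overwhelming probability} (w.o.p.) if its probability is $1-O(N^{-D})$ for every fixed $D$.

\begin{lemma}\label{lm:L}
Fix $\xi>0$. Let $N^\xi u^2\le\kappa\le\kappa_*$, $M=M(\kappa)$, $\tau=1-\rho$ and $G=(e+\kappa-V-H)^{-1}$. For each deterministic symmetric $Q$, w.o.p.\ we have $\lambda_1(V+H)\le e+\kappa/2$ and, with $t=1$ in the definition of $Q^\circ$,
\[
\av{G^2}\lesssim\frac1\tau,\quad|\av{U(G-M)}|\lesssim\frac\Lambda{N\tau^2},\quad|\av{Q^\circ(G-M)}|\lesssim\frac{\Lambda|Q|}{N\sqrt\tau},\quad|GQ^\circ G|\lesssim\frac{|Q|}\tau .
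\]
\end{lemma}

\begin{proof}
Assume $|Q|=1$. Let $H_t$ be a matrix Brownian motion with $H_1=H$. In this proof, $\tau=\tau_t$ and
\[
Z_t=M^{-1}+tS[M],\quad G=G_t=(Z_t-H_t)^{-1},\quad W=S[G-M],\quad\Phi=\Phi_B=GL_t[B]G .
\]
At time $0$, we have $G=M$ and $\Phi=B$. It\^o's formula gives
\begin{align}
dG&=G\,dH\,G+GWG\,dt,\label{eq:dG}\\
d\Phi&=G\,dH\,\Phi+\Phi\,dH\,G+(GS[\Phi-B]G+GW\Phi+\Phi WG)\,dt .\label{eq:dPhi}
\end{align}

Let $\mathcal B=\{B(Q',r):Q'\in\mathcal Q_0\cup\{Q\},\ r\in[0,1]\}$. Set $[B]=\tau^{-1}$ for $B\in\mathcal B$, and $[\Omega]=\tau^{-3/2}$. Put $\omega=N^{-\min(\xi,\delta)/20}$, $\eta=\omega^3$ and $\nu=N\tau^3\gtrsim\omega^{-30}$. Fix an integer $k_0\ge4$ with $N^{1/k_0}\le1/\omega$. Stop at time $1$, or earlier if one of the following becomes an equality:
\begin{enumerate}
\item[(a)] $\av{E_aG^2}\le(1+\omega)/\tau+C_0$;
\item[(b)] $\av{G^k}\le C_k\tau^{3-2k}$ for $3\le k\le k_0$;
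\item[(c)] $|\Phi_B|\le C_1/\tau$ for $B\in\mathcal B$;
\item[(d)] $|\av{P(\Phi_B-B)}|\le\omega\tau^{3/2}[B]$ for $B\in\mathcal B\cup\{\Omega\}$ and $P\in\{S[\Theta],E_1,E_2\}$;
\item[(e)] $|\av{E_a\Phi_BG}|\le\omega\tau^{-3/2}+C_0/\tau$ for $B\in\mathcal B$.
\end{enumerate}
For large constants, these are strict at time $0$. We show that they are w.o.p.\ strict at the stopping time. All estimates below are up to that time. There, $G\succ0$ and
\begin{equation}\label{eq:ap}
|G|\lesssim\tau^{-1/2},\qquad\|G\|\lesssim\nu^{1/k_0}\tau^{-2}\le\omega^{-1}\tau^{-2},\qquad\|G\|^2/N\le\omega/\tau,\qquad|GUG|\lesssim\tau^{-5/2}.
\end{equation}
In particular, $|\Phi_\Omega|\lesssim[\Omega]$. All quantities have polynomial Lipschitz constants in $r$, $t$ and $H_t$, so union bounds over continuous parameters reduce to grids of polynomial size.

\emph{Step 1: nearby characteristics.}
Let $M'$ be deterministic and bounded. Suppose that $Z'_t=M'^{-1}+tS[M']$ satisfies $\|Z'_t-Z_t\|\lesssim\eta\tau_t^2$ for $t\le r$. Put $G'=(Z'_t-H_t)^{-1}$. We claim that, w.o.p., for $t\le r$,
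\begin{equation}\label{eq:step1}
|\av{L_t[B](G'-M')}|\le\Lambda\sqrt\tau\,[B]/N,\qquad B\in\mathcal B\cup\{\Omega\}.
\end{equation}
Write $Y=G'(Z'_t-Z_t)$, so that $G'=(I-Y)G$. By \eqref{eq:ap}, $\|Y\|\lesssim\omega^2$ and $|Y|\lesssim\eta\tau^{3/2}$. Hence $\Phi'=G'L_t[B]G'=(I-Y)\Phi(I-Y)^\top$ satisfies $|\Phi'|\lesssim[B]$, and it satisfies (d) up to a constant factor. By \eqref{eq:dG},
\[
d\av{L_t[B](G'-M')}=\av{\Phi'dH}+\av{(\Phi'-B)S[G'-M']}\,dt .
\]
The martingale has quadratic variation $O(\tau[B]^2/N^2)$. The exponential martingale inequality, applied on dyadic ranges of $\tau$, bounds it w.o.p.\ by half of the right side of \eqref{eq:step1}.

As long as \eqref{eq:step1} holds, \eqref{eq:dec} writes $S[G'-M']$ as a combination of $S[\Theta],E_1,E_2$ with coefficients $O(\Lambda/(N\tau^2))$, plus a matrix whose norm $|\cdot|$ is $O(1/(N\sqrt\tau))$. By (d), the drift is $O([B]/(N\sqrt\tau))$. Its integral is $O(\sqrt\tau[B]/N)$, which proves \eqref{eq:step1} by continuity. The case $M'=M$ also gives
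\begin{equation}\label{eq:W}
\|W\|\lesssim(N\tau)^{-1/2},\qquad\|G\|\,\|W\|\le\omega/\tau .
\end{equation}

\emph{Step 2: bounds (a), (d) and (e).}
Fix a time $r$ and a deterministic symmetric $P$ with $\|P\|\lesssim1$. Write $\tau=\tau_r$ and $h=\pm\eta\tau^2$. By \eqref{eq:Linv}, the map $D\mapsto L_r^{-1}[hP+\Rem(D)]$ is a contraction on an operator norm ball of radius $C\eta\tau$. Its fixed point satisfies
\[
D=y\Omega+O(\eta\tau^2),\qquad|y|\lesssim\eta\tau,\qquad\Rem(D)=y^2\Gamma+O(\eta^2\tau^3).
\]
For $M'=M+D$, \eqref{eq:rem} gives $Z'_t-Z_t=-hP-(r-t)S[D]$. So Step 1 applies. At time $r$, the resolvent expansion and the equation for $D$ give
\begin{align*}
\av{L_r[B](G'-G)}&=h\av{P\Phi}+h^2\av{\Phi PGP}+O(|h|^3|\Phi|\,|G|\,\|G'\|),\\
\av{L_r[B]D}&=h\av{PB}+\av{B\Rem(D)} .
\end{align*}
Subtract these, and use \eqref{eq:step1} for both $M'$ and $M$:
\begin{equation}\label{eq:fd}
h\av{P(\Phi-B)}+h^2\av{\Phi PGP}=y^2\av{\Gamma B}+O(\eta^2\tau^3)+O(\eta^2\omega^2\tau^{7/2}[B]).
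\end{equation}
Every term except the first is $O(\eta^2\tau^{7/2}[B])$. Therefore
\begin{equation}\label{eq:d}
|\av{P(\Phi-B)}|\lesssim\eta\tau^{3/2}[B],
\end{equation}
and (d) is strict.

For $B\in\mathcal B$, we have $\av{\Gamma B}=0$ by \eqref{eq:B}. Adding \eqref{eq:fd} for the two signs of $h$ gives $|\av{\Phi PGP}|\le C/\tau+O(\omega^2\tau^{-3/2})$. Here $C$ does not depend on the constants in (a)--(e). Taking $P=I\pm E_a$ and subtracting makes (e) strict for large $C_0$.

Finally, $G^2=\Phi_B$ for $B=L_r^{-1}[I]=\av\Theta\Omega/\tau+B(I,r)$. By \eqref{eq:d}, \eqref{eq:Mb} and $\sqrt\kappa\lesssim\tau$,
\[
\av{E_aG^2}=\av{E_aL_r^{-1}[I]}+O(\eta/\tau)\le(1+O(\eta))/\tau+C,
\]
with $C$ again independent of those constants. So (a) is strict for large $C_0$.

\emph{Step 3: bound (b).}
We use the following form of Gr\"onwall's inequality. Let $y\ge0$ have drift at most $k((1+C\omega)/\tau+C_0)y+f$ and quadratic variation rate at most $q$, where $f,q\ge0$ are deterministic and polynomially bounded. The integrating factor is comparable to $\tau^k$, because $\omega\Lambda\to0$ and $1-\rho\le\tau$. So, w.o.p.,
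\begin{equation}\label{eq:gron}
\tau_t^ky_t\le C(k,C_0)\Big(1+y_0+\int_0^t\tau^kf+\Lambda\Big(\int_0^t\tau^{2k}q\Big)^{1/2}\Big).
\end{equation}

By \eqref{eq:dG},
\[
d\av{G^k}=k\av{G^{k+1}dH}+k\av{G^{k+1}W}dt+\frac k2\sum_{i+j=k+2,\ i,j\ge2}\av{G^iS[G^j]}\,dt .
\]
Domination gives $\av{G^iS[G^j]}\le\sum_{a\ne a'}\av{E_aG^i}\av{E_{a'}G^j}+|G^i||G^j|/N$. By (b) and \eqref{eq:ap}, $\av{G^l}\lesssim\nu^{(l/k_0-1)_+}\tau^{3-2l}$ for $l\ge2$. Using (a) for the terms with $i=2$ or $j=2$, and \eqref{eq:W} for the term with $W$, we can apply \eqref{eq:gron} with
\[
f=\Big(k\sum_{i+j=k+2,\ i,j\ge3}C_iC_j+\omega\Big)\tau^{2-2k},\qquad q=\omega\tau^{5-4k}.
\]
The result is $\av{G^k}\le C\tau^{3-2k}$, where $C$ depends only on $k$, $C_0$ and $C_3,\dots,C_{k-1}$. For $k=3$, the sum in $f$ is empty and $\omega$ absorbs the logarithms. Choosing the $C_k$ successively makes (b) strict.

\emph{Step 4: bound (c).}
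Let $y=|\Phi|^2$. By \eqref{eq:dPhi}, its martingale part is $4\av{\Phi^2G\,dH}$. Its drift is
\[
\E'|GH'\Phi+\Phi H'G|^2+4\av{\Phi^2GW}+2\av{(\Phi-B)S[G\Phi G]},
\]
where $\E'$ averages over an independent copy $H'$ of $H$. By domination and \eqref{eq:S0}, the first term is at most
\[
2\sum_{a\ne a'}\big(\av{E_aG^2}\av{E_{a'}\Phi^2}+\av{E_a\Phi G}\av{E_{a'}\Phi G}\big)+C\|G\|^2y/N .
\]
This is controlled by (a), (e) and \eqref{eq:ap}. The second term is at most $4\omega y/\tau$.

For the third term, apply \eqref{eq:dec} to $D=G\Phi G$. By (c) and \eqref{eq:ap},
\[
|\av{UD}|\lesssim\tau^{-7/2},\qquad x(D)\lesssim\tau^{-2},\qquad|D|/N\lesssim\omega\tau^{-2}.
\]
With (d), the third term is therefore $O(\omega\tau^{-3})$. The quadratic variation rate is $O(\|G\|^2y^2/N)=O(\omega\tau^{-5})$, since $\|\Phi\|^2\le Ny$.

Thus \eqref{eq:gron} applies with $k=2$, $f=8C_0^2\tau^{-2}+O(\omega\tau^{-3})$ and $q=O(\omega\tau^{-5})$. It gives $\tau^2y\le C(C_0)$, so (c) is strict for large $C_1$.

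The process therefore reaches time $1$, where (a), (c) and \eqref{eq:step1} are the stated bounds. Positivity of $G_1$ for $\kappa/2$ in place of $\kappa$ gives the bound on $\lambda_1$.
\end{proof}

We record some consequences, all valid w.o.p.:
\begin{gather}
\|G\|\lesssim\tau^{-2},\qquad\|S[G-M]\|\lesssim\frac\Lambda{N\tau^2}+\frac{\Lambda\sqrt\eps}{\sqrt{N\tau}},\label{eq:c1}\\
|(G-M)_{xy}|\lesssim\Lambda(N\tau)^{-1/2},\qquad(G^2)_{xx}\lesssim1/\tau .\label{eq:c2}
\end{gather}
The bound on $S[G-M]$ uses \eqref{eq:S0} and \eqref{eq:dec1}. The entrywise bound uses $Q=N(\mathbf e_x\mathbf e_y^\top+\mathbf e_y\mathbf e_x^\top)$. The last bound follows from the entrywise one, since $\frac\kappa2G(\kappa)^2\preceq G(\kappa/2)-G(\kappa)$ and $\|M(\kappa/2)-M(\kappa)\|\lesssim\tau$.

\section{Proof of the Tracy--Widom limit in the Gaussian case}\label{ap:G}

\begin{lemma}\label{lm:G}
For admissible $(\Sigma,V)$, we have $(\beta N)^{2/3}(\lambda_1(V+H)-e)\rightsquigarrow TW_1$.
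\end{lemma}

We first state the results that we quote. Let $Y$ be deterministic and symmetric with $\|Y\|\le N$, and put $g_Y(\zeta)=\av{(\zeta-Y)^{-1}}$. Let $W$ be a GOE matrix with off-diagonal variance $t/N$, where $t\le1$. Let $\mu$ be the free convolution of the spectral measure of $Y$ with the semicircle law of variance $t$. Its Stieltjes transform at $\zeta+tg_Y(\zeta)$ equals $g_Y(\zeta)$, on the branch that starts at infinity. Its right edge $E$ is the minimum of $\zeta+tg_Y(\zeta)$ over $\zeta>\lambda_1(Y)$, attained at a point $\zeta_*$ \cite{Bia}.

\begin{itemize}
\item \textbf{Rigidity} (\cite[Corollary 3.2]{HL}, as stated in \cite[Proposition 2.9]{AH}). Let $\gamma_i$ be the upper $(i-\frac12)/N$ quantile of $\mu$, taken to be $\pm\infty$ when $i$ is out of range. Then, w.o.p., for all $i$,
\[
\gamma_{i+\lfloor\Lambda^5\rfloor}-N^{-10}\le\lambda_i(Y+W)\le\gamma_{i-\lfloor\Lambda^5\rfloor}+N^{-10}.
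\]
\item \textbf{Edge universality} (a special case of \cite[Theorem 2.2]{LY}). Let $\eta_*\ge u^2$ and $N^c\sqrt{\eta_*}\le t\le N^{-c}$. Suppose that $\lambda_1(Y)<e'+\eta_*$ and that, for $0\le x\le1$ and $\eta_*\le\eta\le10$,
\begin{equation}\label{eq:reg}
|\Im g_Y(e'+x+i\eta)|\asymp\frac\eta{\sqrt{x+\eta}},\qquad|\Im g_Y(e'-x+i\eta)|\asymp\sqrt{x+\eta}.
\end{equation}
Then $N^{2/3}(\lambda_1(Y+W)-E)/(t\av{(\zeta_*-Y)^{-3}}^{1/3})\rightsquigarrow TW_1$.
\end{itemize}

Since $\Sigma$ may be singular, we cannot extract an isotropic Gaussian component from $H$. We construct a substitute by coupling.

\begin{proof}[Proof of Lemma \ref{lm:G}]
Fix $0<\xi\le\delta/1000$, and set
\[
\ell=N^\xi,\quad s=\ell u,\quad\tau=\ell^5u,\quad w=\ell^{84}u^2,\quad d=u^2\tau^{-4},\quad z=e+\tau^2,\quad M=M(\tau^2).
\]
For $t\in[1-s,1]$, let $Y_t=V+(1-t)S[M]+H_t$ and $G_t=(z-Y_t)^{-1}$. The pair $(t\Sigma,V+(1-t)S[M])$ is admissible. The matrix $M$ solves its equation \eqref{eq:dyson} at $z$, with $t\rho$ in place of $\rho$. By Lemma \ref{lm:M}, its edge $e_t$ satisfies
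\begin{equation}\label{eq:et}
\sqrt{z-e_t}=\tau+\beta(1-t)/4+O(\sqrt\eps\,\tau).
\end{equation}
Thus Lemma \ref{lm:L} applies to $G_t$ and to $(z+w-Y_t)^{-1}$, simultaneously for all $t$ by a grid argument.

Write $Y=Y_{1-s}$ and $e'=e_{1-s}$. The eigenvalues $y_i<e'-w$ of $Y$ satisfy
\begin{equation}\label{eq:tail}
\sum(e'-y_i)^{-2}\lesssim N/\sqrt w .
\end{equation}
Let $\tilde Y$ be a function of $Y$ obtained by changing only these eigenvalues, keeping them below $e'-w$ and keeping \eqref{eq:tail}. The choice $\tilde Y=Y$ is allowed. Put $\tilde g=g_{\tilde Y}(z)$.

\emph{Step 1: the noise near the edge is almost GOE.}
Let $v_1,\dots,v_L$ be orthonormal eigenvectors of $Y_t$ for the eigenvalues above $z-w$. Lemma \ref{lm:L} at $z+w$ gives $L\lesssim L_*:=Nw^{3/2}=\ell^{126}$ and $|v_i^\top Q^\circ v_j|\lesssim L_*N^{-1/2}|Q|$. Applying the latter bound also to $Q=I$, we find
\[
v_i^\top Qv_j=\delta_{ij}\av{\Theta Q}/\av\Theta+O(L_*N^{-1/2}|Q|).
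\]
In particular, $v_i^\top E_av_j=\delta_{ij}/2+O(\sqrt\eps)$ and $v_i^\top S_1[\Theta]v_i=O(\sqrt\eps)$. By \eqref{eq:dec1} with $D=Nv_jv_j^\top$, we get $v_i^\top S_1[D]v_i\lesssim\sqrt\eps L_*$.

Let $\mathsf C\,dt$ be the covariance of $\sqrt N(v_i^\top dH\,v_j)_{i\le j\le L}$. Let $\tilde{\mathsf C}$ be the GOE covariance with off-diagonal variance $1/2$. By \eqref{eq:S0} and the preceding bounds, the part of $\mathsf C$ coming from $S_0$ is $\tilde{\mathsf C}+O(\sqrt\eps)$ entrywise. The subtracted part, coming from $S_1$, is a covariance with diagonal $O(\sqrt\eps L_*)$. Hence $\|\mathsf C-\tilde{\mathsf C}\|_\F\lesssim\sqrt\eps L_*^3$.

Define $dW_t$ in a measurably chosen eigenbasis of $Y_t$. On the leading $L\times L$ corner, apply $\tilde{\mathsf C}^{1/2}\mathsf C^{-1/2}$ to the corresponding entries of $dH_t$. Elsewhere, use independent GOE noise. After any failure of the above estimates, use independent noise everywhere. By L\'evy's characterization, $W_t$, started from $W_{1-s}=0$, is a GOE Brownian motion with off-diagonal rate $1/(2N)$, independent of $Y$.

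Each entry of $dH-dW$ in this basis has variance $O(dt/N)$. Treating the corner and its complement separately, the quadratic variation of $\int G(dH-dW)G$ in Frobenius norm is at most
\begin{equation}\label{eq:qv}
Cs\Big(\frac{\eps L_*^6}{N\tau^8}+\frac N{\tau\sqrt w}\Big)\lesssim\ell^{-2}d^2 .
\end{equation}

\emph{Step 2: comparison of the resolvents.}
Let $\tilde G_t=(z+(t-1+s)\tilde g/2-\tilde Y-W_t)^{-1}$ and $D=G-\tilde G$. Initially $\|D\|_\F^2\lesssim N/\sqrt w=\ell^{-2}d^2$. Stop when $\|D\|_\F=d$ or an estimate above fails. Until then, $\|\tilde G\|\lesssim\tau^{-2}$ and $\av{\tilde G^2}\lesssim1/\tau$. With $y=\av{\tilde G}-\tilde g$,
\[
d\tilde G=\tilde G\,dW\,\tilde G+\tfrac12(y\tilde G^2+\tilde G^3/N)\,dt .
\]
Taking traces and using $s\ll\tau$ gives $|y|\lesssim\Lambda/(N\tau^2)$ w.o.p.; we also stop if this fails. Together with \eqref{eq:dG} and \eqref{eq:c1}, this bounds the integrated drifts of $G$ and $\tilde G$ in Frobenius norm by
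\[
Cs\,\frac\Lambda{N\tau^2}\sqrt{N\tau^{-5}}=C\Lambda\ell^{-3/2}d .
\]
The martingale part of $dD$ is $G(dH-dW)G+D\,dW\,G+\tilde G\,dW\,D$. The last two terms have quadratic variation rate $O(\|D\|_\F^2/\tau)$. By \eqref{eq:qv}, Doob's inequality and $s\ll\tau$, we obtain $\E\sup\|D\|_\F^2\lesssim\ell^{-2}d^2$. Hence $\|G_1-\tilde G_1\|=o_p(d)$. By Weyl's inequality,
\begin{equation}\label{eq:match}
\lambda_i(V+H)=\lambda_i(\tilde Y+W_1)-s\tilde g/2+o_p(u^2),
\end{equation}
uniformly over those $i$ for which either side exceeds $e-\tau^2$.

\emph{Step 3: location and scale of the edge.}
Let $\phi(\zeta)=\zeta+\frac s2(g_{\tilde Y}(\zeta)-\tilde g)$. For $s^2\lesssim\kappa\lesssim\tau^2$, Lemma \ref{lm:L} and \eqref{eq:sqrt} give
\[
g_Y(e'+\kappa)=\text{const}-\beta\sqrt\kappa+O(\sqrt\eps\,\tau+\Lambda/(N\kappa)).
\]
By \eqref{eq:tail}, replacing $Y$ by $\tilde Y$ changes $g_Y(e'+\kappa)-g_Y(z)$ by $O(\tau^2/\sqrt w)$. Combining these facts with \eqref{eq:et}, we get, for $\kappa\asymp s^2$,
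\[
\phi(e'+\kappa)=e+(\sqrt\kappa-\beta s/4)^2+o(u^2).
\]
Since $\phi$ is convex, its minimum is $e+o(u^2)$ and $\zeta_*-e'\sim(\beta s/4)^2$. The derivative $\phi'$ is analytic and bounded in a disc of radius $cs^2$ about this point. By Vitali's theorem, the expansion may be differentiated on the scale $s^2$, so $\phi''(\zeta_*)\sim8/(\beta s)^2$. For the free convolution of $\tilde Y$ at time $s/2$, it follows that
\begin{equation}\label{eq:edge}
E-s\tilde g/2=e+o(u^2),\qquad(s/2)^3\av{(\zeta_*-\tilde Y)^{-3}}\to\beta^{-2}.
\end{equation}
Inverting $\phi$ near its nondegenerate critical point also shows that the density at $E-x$ is comparable to $\sqrt x$ for $0\le x\le cs^2$.

\emph{Step 4: conclusion.}
We use Steps 1--3 twice. Put $\xi_1=\delta/1000$, $\xi_2=\xi_1/100$ and $\eta_*=N^{\xi_2}u^2$.

First take $\xi=\xi_1$ and $\tilde Y=Y$. Rigidity, \eqref{eq:match} and Step 3 give the following statement for every admissible pair. With probability tending to one, for all $0\le x\le N^{\xi_1}u^2$,
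\begin{equation}\label{eq:count}
\#\{i:\ e-x-\eta_*\le\lambda_i(V+H)\le e-x\}\asymp N\eta_*\sqrt{x+\eta_*}.
\end{equation}

Now take $\xi=\xi_2$. Apply \eqref{eq:count} to $Y$ and its edge $e'$, noting that $w\ll N^{\xi_1}u^2$. Form $\tilde Y$ by replacing the eigenvalues below $e'-w$ with $e'-(w^{3/2}+8j/N)^{2/3}$, $j=1,2,\dots$. Then \eqref{eq:tail} holds, and $\tilde Y$ satisfies \eqref{eq:count}, with $e'$ in place of $e$, for all $0\le x\le3$. By Lemma \ref{lm:L}, it has $O(N\eta_*^{3/2})$ eigenvalues above $e'$ and none above $e'+\eta_*/2$. Summing over intervals of length $\eta_*$ gives \eqref{eq:reg} for $\tilde Y$.

Since $s=\sqrt{\ell\eta_*}$, edge universality applies conditionally on $Y$. With \eqref{eq:match} and \eqref{eq:edge}, it proves the lemma.
\end{proof}

\section{Proof of the comparison between permuted and Gaussian matrices}\label{ap:C}

Here $X$ is the rescaled permuted array of Theorem \ref{th:perm}, so $(\Sigma,0)$ is admissible. Its entries are $O(x_*)$, where $x_*=\eps N^{1/6}$. In this appendix, $\alpha,\alpha_1,\alpha_2,\dots$ denote positions of entries, and $\partial^j$ denotes a partial derivative of order $j$.

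\begin{lemma}\label{lm:exp}
Fix $k\ge3$. There are deterministic tensors $c_j$ such that, for smooth $f$,
\[
\E\sum_\alpha X_\alpha\partial_\alpha f(X)=\sum_{j=2}^k\sum_{\alpha_1,\dots,\alpha_j}c_j(\alpha_1,\dots,\alpha_j)\,\E\,\partial_{\alpha_1}\!\cdots\partial_{\alpha_j}f(X)+O\big(N^2x_*^{k-1}\sup|\partial^{k+1}f|\big).
\]
Here $c_2=\Sigma$, and the sum of $|c_j|$ with any one argument held fixed is $O(x_*^{j-2})$.
\end{lemma}

\begin{proof}
Consider a block of size $N'$, and condition on the other blocks. Let $I$ be a tuple of boundedly many distinct positions in it. Let $h$ be a homogeneous polynomial of degree $d\ge1$ with bounded coefficients. If $d\ge2$, H\"older's inequality and $\E X_\alpha^2\le1$ give $\E|h(X_I)|\lesssim x_*^{d-2}$. If $d=1$, then $\E h(X_I)=0$. We show by induction on $r$ that, for $d+r\ge2$,
\begin{equation}\label{eq:ind}
\E h(X_I)F(X)=\sum_{|\sigma|<r}c(\sigma)\E\partial_\sigma F(X)+O(x_*^{d+r-2}\sup|\partial^rF|),\qquad|c(\sigma)|\lesssim\frac{x_*^{d+|\sigma|-2}}{N'^{\,\#(\sigma\setminus I)}} .
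\end{equation}
Here $\sigma$ runs over tuples of positions in the block, $|\sigma|$ is its length, and $\#(\sigma\setminus I)$ counts its distinct positions outside $I$. The case $r=0$ has just been proved.

For $r\ge1$, let $I'$ be an independent uniform tuple of distinct positions in the block, of the same length as $I$. Apply to $X$ a permutation supported on $I\cup I'$ and determined by $I'$, so as to obtain $X'$ with $X'_I=X_{I'}$. Then
\[
\E h(X_I)F(X)=\E h(X_{I'})F(X').
\]
Expand $F(X')$ around $X$ to order $r-1$. The remainder has the required size. The multiset of values is fixed, so $X_{I'}$ is independent of $X$, and the zeroth term is $\E h(X_I)\,\E F(X)$.

Given $I'$, a term of order $j\ge1$ is a homogeneous polynomial of degree $d+j$ in $X_{I\cup I'}$, times a derivative of $F$ at positions in $I\cup I'$. Apply the induction hypothesis to it, with $r-j$ in place of $r$. Then average over $I'$, which contains $l$ prescribed positions with probability $O(N'^{-l})$. This proves \eqref{eq:ind}.

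Take $I=(\alpha)$, $h=X_\alpha$, $F=\partial_\alpha f$ and $r=k$, and sum over $\alpha$. A tuple with $l$ distinct positions has coefficient $O(x_*^{j-2}N'^{\,1-l})$, which gives the bound on the sums. Taking $F$ linear identifies $c_2$.
\end{proof}

\begin{lemma}\label{lm:comp}
With $e=e(\Sigma,0)$, we have $(\beta N)^{2/3}(\lambda_1(H(X))-e)\rightsquigarrow TW_1$.
\end{lemma}

\begin{proof}
Fix $k=\lceil3/\delta\rceil$. Let $\ell=N^\xi$, where $\xi$ will be small in terms of $\delta$. Put $\kappa=\ell u^2$, $z=e+\kappa$ and $M=M(\kappa)$. By uniqueness and conjugation by $E_1-E_2$, the matrices $M$ and $\Omega$ are block diagonal.

\emph{Step 1: a mean that compensates the third-order term.}
Let $\Delta_\alpha=\partial_\alpha H(X)$. It has two nonzero entries, both equal to $N^{-1/2}$. Define the symmetric matrix
\[
V_*=\sum_{\alpha_1,\alpha_2,\alpha_3}c_3(\alpha_1,\alpha_2,\alpha_3)\sum_{\pi\in\mathfrak S_3}\Delta_{\alpha_{\pi(1)}}M\Delta_{\alpha_{\pi(2)}}M\Delta_{\alpha_{\pi(3)}} .
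\]
By Lemma \ref{lm:exp}, its absolute row sums, and hence its norm, are $O(N^{-1/2}x_*)=O(\eps u)$. Its diagonal blocks vanish, so $\av{\Omega V_*}=0$.

By \eqref{eq:Linv} and the contraction principle, the equation $D=L_1^{-1}[V_*/3+\Rem(D)]$ has a solution with $\|D\|\lesssim\eps u$. Then $M+D$ solves \eqref{eq:dyson} at $z$ for the pair $(\Sigma,V_*/3)$, and its Perron value is $\rho+O(\eps u)<1$. By \eqref{eq:sqrt},
\begin{equation}\label{eq:eV}
e(\Sigma,V_*/3)=e+O(\sqrt\eps\,\kappa)=e+o(u^2).
\end{equation}

Let $X^G$ be an independent centered Gaussian matrix with covariance $\Sigma$, and set
\[
H^t=\sqrt t\,H(X)+\sqrt{1-t}\,H(X^G)+\tfrac13(1-t^{3/2})V_* .
\]
For a smooth function $f$ of a symmetric matrix, let $\partial_\alpha$ and $\partial_{V_*}$ be the derivatives in the directions $\Delta_\alpha$ and $V_*$. Lemma \ref{lm:exp} and Gaussian integration by parts give
\begin{equation}\label{eq:path}
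2\frac d{dt}\E f(H^t)=\sum_{j=3}^kt^{j/2-1}\sum c_j\,\E\partial^jf(H^t)-\sqrt t\,\E\partial_{V_*}f(H^t)+O\big(N^2x_*^{k-1}\sup|\partial^{k+1}f|\big).
\end{equation}

\emph{Step 2: test functions.}
Fix $y\in\mathbb R$. For a symmetric $H$ with $\lambda_1(H)<z$, put $G=(z-H)^{-1}$ and
\[
Q_{xx'}=\frac{(G-M)_{xx'}}{\ell u},\qquad Q_x=\frac u\ell(G^2)_{xx},\qquad Q_*=\Tr\big((\kappa-yu^2)G\big)^{\lceil\ell^2\rceil}.
\]
Let $\Psi=\sum Q_{xx'}^{2q}+\sum Q_x^{2q}$ with $q=\lceil2/\xi\rceil$. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. We use both $f=\chi(\Psi)$ and $f=\chi(\Psi)\chi(Q_*)$, extended by zero to $\lambda_1(H)\ge z$. They are smooth, because $\Psi\to\infty$ as $\lambda_1(H)\uparrow z$.

Write $\lessapprox$ for an inequality up to a constant times $\ell^C$, where $C$ depends only on $k$. On the support of $f$, the following bounds hold deterministically:
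\[
|(G-M)_{xx'}|\lessapprox u,\qquad|(G^2)_{xx'}|\lessapprox1/u,\qquad N^{-1}\sum_a|G_{xa}|^3\lessapprox u^3 .
\]
So no local law for the permuted matrix is needed.

\emph{Step 3: derivative bounds.}
Give the $j$-tuples the measure $|c_j|/(N^2x_*^{j-2})$, and write $\|\cdot\|_r$ for its $L^r$ norms. Each of its marginals is at most a constant times the uniform distribution. Let $Q$ be any of the functions in Step 2. We claim that its derivatives along any subtuple satisfy
\begin{equation}\label{eq:der}
|\partial^iQ|\lessapprox N^{1/3-i/2},\qquad\|\partial Q\|_3\lessapprox N^{-5/6},\qquad\|\partial^iQ\|_{3/2}\lessapprox N^{-1/3-i/2},\qquad\|\partial^iQ\|_2\lessapprox N^{-1/6-i/2}.
\end{equation}
The last bound follows by interpolation between the first and the third. The others are checked as follows.

\begin{itemize}
\item $\partial^iQ_{xx'}$ is bounded by a sum of terms $N^{-i/2}u^{-1}|G_{xa}||G_{a'x'}|$, where $a$ and $a'$ are row or column indices of positions in the tuple. H\"older's inequality gives the $L^{3/2}$ bound. For $i=1$, they are the row and the column of a single position. Their joint law is then dominated by a product measure, which gives the $L^3$ bound.
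\item Each term of $\partial^iQ_x$ contains exactly one entry of $G^2$ and at least one factor $G_{xa}$. It is therefore $\lessapprox N^{-i/2}|G_{xa}|$.
\item $\partial^iQ_*$ is a sum of $O(\ell^{2i})$ terms. Each is $N^{-i/2}$ times a product of $i$ factors $(\kappa-yu^2)^l(G^{l+1})_{aa'}$, whose exponents $l$ sum to $\lceil\ell^2\rceil$. On $\{Q_*\le2\}$, a factor with $l\ge1$ is $\lessapprox u$, and a factor with $l=0$ is $O(1)$. So $|\partial^iQ_*|\lessapprox N^{-i/2}u$.
\end{itemize}

By the chain rule, $\partial^jf$ is a linear combination of products of derivatives of the $Q$'s, with orders summing to $j$. The coefficients do not depend on the tuple. Their absolute sum is $\lessapprox1$, because H\"older's inequality gives $\sum|Q|^{2q-l}\lesssim N^{l/q}\le\ell^l$ for the terms of $\Psi$.

By \eqref{eq:der}, $x_*^i|\partial^iQ|\lessapprox\eps^i$. So the remainder in \eqref{eq:path} is $\lessapprox\eps$, and additional factors can only improve a bound. Raising the order of a factor beyond two also improves it. Apart from a single third derivative, it therefore suffices to check four patterns of orders. H\"older's inequality gives the following contributions:
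\[
\begin{array}{ll}
(1,1,1):\ N^2x_*N^{-5/2}\le\eps,&(1,2):\ N^2x_*N^{-5/6}N^{-4/3}=\eps,\\[2pt]
(2,2):\ N^2x_*^2N^{-7/3}=\eps^2,&(4):\ N^2x_*^2N^{-7/3}=\eps^2 .
\end{array}
\]

It remains to treat a single $\partial^3Q$. Regard $Q$ as a function of $G$. The terms that involve its second or third differential have $L^1$ norm $\lessapprox N^{-3/2}u^2$. Indeed, for $Q_x$ they contain two factors $G_{xa}$, for $Q_*$ they contain two factors with $l\ge1$, and for $Q_{xx'}$ they vanish. What remains is the first differential, evaluated at
\[
\partial^3G=\sum_{\pi\in\mathfrak S_3}G\Delta_{\alpha_{\pi(1)}}G\Delta_{\alpha_{\pi(2)}}G\Delta_{\alpha_{\pi(3)}}G .
\]
Replace the two inner factors $G$ by $M$. The error gains a factor $u$, so it again has $L^1$ norm $\lessapprox N^{-3/2}u^2$. These errors contribute $\lessapprox N^2x_*N^{-13/6}=\eps$. The main term, summed against $c_3$, is the first differential at $GV_*G$, which is $\partial_{V_*}Q$. It cancels exactly in \eqref{eq:path}.

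\emph{Step 4: conclusion.}
For small $\xi$, we have shown that $\E f(H^1)-\E f(H^0)\to0$ for both choices of $f$. By \eqref{eq:c2} and $\|D\|\lesssim\eps u$, w.o.p.\ $\lambda_1(H^0)<z$ and $\Psi(H^0)\le1$. Hence $\E\chi(\Psi)\to1$ at both endpoints of the path.

Fix $c>0$. For large $N$, we have $Q_*\le1$ if $\lambda_1\le e+(y-c)u^2$, and $Q_*\ge2$ if $e+(y+c)u^2\le\lambda_1<z$. So at both endpoints, up to $o(1)$,
\[
\Pr(\lambda_1\le e+(y-c)u^2)\le\E\chi(\Psi)\chi(Q_*)\le\Pr(\lambda_1\le e+(y+c)u^2).
\]
Lemma \ref{lm:G} and \eqref{eq:eV} give the Tracy--Widom limit for $H^0$. Since $TW_1$ is continuous, the same limit holds for $H^1=H(X)$.
\end{proof}

\section{Proof of $e-z_0\asymp\mathcal D/N^3$ for the classical standardization}\label{ap:shift}

In Theorem \ref{th:iff}, $\Sigma$ has unit diagonal, and it is admissible after division by $1+O(\eps)$. Put $S'=S-S_0$. Then $|S'[B]|\lesssim\sqrt\eps|B|$, and $S'[B]\preceq C\eps S_0[B]$ for $B\succeq0$. Let $P_1=S'[E_2]$ and $P_2=S'[E_1]$. Each $P_a$ is traceless and supported on the $a$th diagonal block, and
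\[
\vartheta^2:=|P_1|^2+|P_2|^2=\mathcal D/N^3,\qquad\av{E_aS'[B]}=\av{P_{a'}B}\quad(a'\ne a).
\]

\emph{Upper bound.}
By Brouwer's theorem, there is a block diagonal $M$ with $0\prec M\preceq2M_0$ and $M=(M_0^{-1}-S'[M])^{-1}$. Since $M-M_0=M_0S'[M]M$, we have
\[
|M-M_0|\lesssim|S'[M]|\lesssim\vartheta+\sqrt\eps\,|M-M_0| .
\]
So both $|M-M_0|$ and $|S'[M]|$ are $O(\vartheta)$. It follows that
\[
\av{E_a(M-M_0)}=\alpha_a^{-1}\av{P_{a'}(M-M_0)}+O(\vartheta^2)=O(\vartheta^2).
\]
Hence $M^{-1}+S[M]=M_0^{-1}+S_0[M]=z_0I+O(\vartheta^2)$, and $e\le z_0+C\vartheta^2$.

\emph{Lower bound.}
Lemma \ref{lm:M}, after rescaling and letting $\kappa\to0$, gives a block diagonal $M$ with $\|M\|+\|M^{-1}\|\lesssim1$ and $M^{-1}+S[M]=eI$. Let $B^\sharp$ denote $B$ with the scalar part of each diagonal block removed. Put $\mu_a=\av{E_aM}$ and $\bar m_a=\mu_a/\alpha_a$. Then
\[
S'[M]=\bar m_2P_1+\bar m_1P_2+S'[M^\sharp],\qquad S'[M]^\sharp=-(M^{-1})^\sharp .
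\]
Since $|M^\sharp|\asymp|(M^{-1})^\sharp|$, these identities give $|M^\sharp|\asymp\vartheta$. They also give
\[
\av{E_aS'[M]}=\av{P_{a'}M^\sharp}=-\bar m_a^{-1}\av{E_{a'}(M^{-1})^\sharp M^\sharp}+O(\sqrt\eps\,\vartheta^2)\ge-C\sqrt\eps\,\vartheta^2,
\]
because a positive variable and its reciprocal have nonpositive covariance. Pair $M^{-1}+S[M]=eI$ with $E_a/\alpha_a$ and sum over $a$. Strong convexity of $x\mapsto1/x$ on bounded intervals yields
\[
2e\ge\sum_a(\alpha_a/\mu_a+\mu_a)+c|M^\sharp|^2-C\sqrt\eps\,\vartheta^2\ge2z_0+c'\vartheta^2 .
\]
Thus $e-z_0\asymp\mathcal D/N^3$, and $\theta=N(e^2-z_0^2)/b\asymp\mathcal D/m^{7/3}$. \qed

\end{appendices}

\end{document}
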